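# A short proof of Best-of-Both-Worlds guarantees for linear contextual bandits with paid observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that one efficient algorithm for linear contextual bandits with paid observations has regret $\mathcal O(T^{2/3})$ against an adversary and $\mathcal O(\log T)$ in stochastic environments, with robustness to corruption. The algorithm alternates between exponential weights and a monitored greedy policy. Its analysis rests on a triangle inequality and one supermartingale. We recover and improve the bounds of Theorem 4.1 of *Best-of-Both Worlds for linear contextual bandits with paid observations*, with a different algorithm and one necessary correction: no algorithm attains the coefficient of $\log T$ printed there.

## 1. Introduction

A learner who pays for feedback must decide how often to buy it. In a stochastic environment, purchases can become rare once a good policy is known. An adversary, however, can change the losses while the learner is not looking. A Best-of-Both-Worlds (BoBW) algorithm handles both situations without knowing which one it faces.

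The main theorem of Anonymous (n.d.), which we call *the source*, states such a guarantee for linear contextual bandits. Its argument combines Follow-the-Regularized-Leader (FTRL) with two Tsallis entropies, a bound on the growth of the entropy, the adaptive learning rate of Tsuchiya & Ito (2024), a self-bounding inequality, and a bias analysis of Matrix Geometric Resampling.

Our proof needs none of these. We split time into phases with geometrically increasing budgets and prove two facts.

1. In any environment, the expected regret of a phase is at most four times its budget.
2. In a corrupted stochastic environment, a phase with a large enough budget is the last one with probability at least $1/2$.

Both regret bounds then follow by summing a geometric series.

Our statement departs from that of the source in two ways. First, **the algorithm is different**. The model and the learner's information are the same, but we do not analyze the source's Algorithm 1. Second, **the stochastic bound has to be corrected**. Its printed coefficient of $\log T$ grows like $\sqrt{K\log K}$ in the number of arms $K$, whereas linear growth is unavoidable (Proposition 4.6). We prove that bound with the square root deleted, and the adversarial bound as printed.

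### 1.1. Detailed literature review

**Linear Contextual Bandits.** Neu & Olkhovskaya (2020) introduced the adversarial model with i.i.d. contexts. We borrow their use of exponential weights at each context and their analysis through an independent "ghost" context. Kuroki et al. (2024) and Kato & Ito (2025) proved BoBW bounds under ordinary bandit feedback. In place of Matrix Geometric Resampling, we use a symmetry argument of the kind found in leave-one-out analyses of regression (Forster & Warmuth, 2002).

**Bandits with Paid Observations.** The model is due to Seldin et al. (2014), and Tsuchiya & Ito (2024) proved BoBW bounds without contexts. Besides the source, the closest work is Baudry et al. (2026), who analyze two Tsallis-FTRL algorithms given exact distributional quantities. One has $\log T$ stochastic regret but depends on the smallest probability of a context. The other avoids this dependence and pays extra logarithms. They ask for both advantages at once, and Theorem 4.1 provides this. Their leading adversarial term, on the other hand, does not have our dependence on the smallest eigenvalue of the context covariance.

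Our exploration stage is the label-efficient forecaster of Cesa-Bianchi et al. (2005). Querying less often when a margin is large is an idea from selective sampling (Cesa-Bianchi et al., 2006; see also Castro et al., 2023).

**Best-of-Both-Worlds (BoBW).** Exploiting an apparent gap while testing it goes back to Bubeck & Slivkins (2012) and Auer & Chiang (2016). Our alternation between an adversarial algorithm and a monitored frozen estimate is closest to Lee et al. (2021). The observation that corruption becomes harmless once the cumulative gap exceeds it appears in Amir et al. (2020). What we add is an observation rule for which a single supermartingale controls both the survival of a phase and its cost.

## 2. Problem Definition

**Interaction protocol.** There are $K\ge2$ arms, a known cost $c>0$, and an unknown horizon $T$. In round $t$:

1. The environment fixes $\theta_t=(\theta_{t,a})_{a\in[K]}\in\mathbb R^{d\times K}$.
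2. An independent context $X_t\sim\mathcal D$, with values in $\mathcal X\subset\mathbb R^d$, is revealed.
3. The learner picks an arm $A_t$ and a set $O_t\subseteq[K]$. It pays $\ell_t(X_t,A_t)+c|O_t|$ and sees the losses of the arms in $O_t$.

Losses lie in $[-1,1]$. Given the past and $X_t$, the mean of $\ell_t(X_t,a)$ is $\langle X_t,\theta_{t,a}\rangle$. With $\pi^\star:\mathcal X\to[K]$ the fixed policy of smallest expected total loss, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi^\star(X_t))+c|O_t|\big).$$

**Assumptions.** Contexts are bounded, and we rescale so that their Euclidean norm satisfies $|x|\le1$. As in the source, the learner can sample from $\mathcal D$ and knows the smallest eigenvalue $\lambda>0$ of $\Sigma=\mathbb E[XX^\top]$. Since $\operatorname{tr}\Sigma\le1$, we have $d\le1/\lambda$.

**Regimes.** In the *adversarial regime*, $(\theta_t)$ is an arbitrary fixed sequence. In the *corrupted stochastic regime*, there is a fixed $\theta$ with $\sum_t\max_a|\theta_{t,a}-\theta_a|\le C$. The *stochastic regime* is the case $C=0$. The gap-dependent bounds assume
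$$\Delta:=\inf_{x\in\mathcal X}\ \min_{a\ne\pi^\star(x)}\langle x,\theta_a-\theta_{\pi^\star(x)}\rangle>0.$$
The learner knows neither $C$ nor $\Delta$.

**Additional definitions.** The expectation $\mathbb E_t$ conditions on everything determined before $X_t$ is drawn. The symbol $\lesssim$ hides universal constants. For $W\in\mathbb R^{d\times K}$, put
$$\|W\|=\Big(\sum_a|W_a|^k\Big)^{1/k},\qquad k=2\lceil\log K\rceil.$$
Then $\max_a|W_a|\le\|W\|\le2\max_a|W_a|$. This norm is smooth (Lemma A.1): for fixed $Z$ and bounded random $\xi$,
$$\mathbb E\|Z+\xi\|^2\le\|Z\|^2+2\|Z\|\,\|\mathbb E\xi\|+k\,\mathbb E\|\xi\|^2.\tag{1}$$

## 3. Algorithm

**Phases and learning rate.** Set
$$V=\frac{8d}{\lambda},\qquad G=400kV,\qquad f(L)=\max\big\{\sqrt{GL},\ (cKG)^{1/3}L^{2/3}\big\}.$$
Each phase has an exploration length $L$, which starts at $L_1=\lceil\max(1,cK)G\rceil$ and doubles from one phase to the next. The budget, exploration rate and learning rate of the phase are
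$$b=f(L),\qquad p=GL/b^2,\qquad\eta=k/b.$$
These definitions give
$$p\le1,\qquad cKpL\le b,\qquad G\le b\le L.\tag{2}$$
Within a phase, we number rounds from $t=1$.

**Estimation of the linear losses.** In round $t$, the learner draws $B_t\sim\mathrm{Bernoulli}(p_t)$, where $p_t$ is fixed before $X_t$ is drawn. It observes all arms if $B_t=1$ and none otherwise.

Let $M=\lceil8/\lambda^2\rceil$, and let $S_t$ be the average of $xx^\top$ over $X_t$ and $M-1$ fresh samples from $\mathcal D$. Put $S_t^+=S_t^{-1}$ if $S_t\succeq\frac\lambda2I$, and $S_t^+=0$ otherwise. Define
$$\widehat\theta_{t,a}=\frac{B_t}{p_t}\,S_t^+X_t\,\ell_t(X_t,a),\qquad W_t=\sum_{s=1}^t\widehat\theta_s.\tag{3}$$

**Sampling distribution.** For $t\le L$, the learner draws its arm from
$$q_t(a\mid x)\propto\exp(-\eta\langle x,W_{t-1,a}\rangle).$$
It then freezes $\bar\theta=W_L/L$. For $t>L$, the distribution $q_t(\cdot\mid x)$ is the point mass at $\bar\pi(x)=\arg\min_a\langle x,\bar\theta_a\rangle$, with ties broken by index.

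**Observation probability.** For $t\le L$, take $p_t=p$. Afterwards, the learner compares the lead predicted by $\bar\theta$ with the deviation of the data from $\bar\theta$.

Let $g(x)\geq 0$ be the difference between the two smallest values of $\langle x,\bar\theta_a\rangle$. Let $X_1',X_2',\dots$ be fresh samples from $\mathcal D$, drawn as needed. For $t\ge1$, set
$$\gamma_t=\min\Big\{1,\ \tfrac12\min_{j\le t^2}g(X_j')\Big\},\qquad\Gamma_t=\sum_{s=1}^t\gamma_s.$$
For $t\ge L$, define the deviation, the *slack*, and the next observation probability:
$$Z_t=W_t-t\bar\theta,\qquad D_t=\Gamma_t-\frac{\|Z_t\|^2}{\Gamma_t},\qquad p_{t+1}=\frac{G}{\gamma_{t+1}D_t}.\tag{4}$$
We set $D_t=0$ if $\Gamma_t=0$. The phase continues to round $t>L$ exactly when $p_t$ is a probability and the budget allows it:
$$\gamma_tD_{t-1}\ge G\qquad\text{and}\qquad cK\sum_{s=L+1}^tp_s\le b.\tag{5}$$

> **Algorithm 1: Explore, commit and monitor**
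>
> For $L=L_1,2L_1,4L_1,\dots$:
> 1. Reset the clock and set $W_0=0$.
> 2. Play exponential weights for $L$ rounds, observing with probability $p$.
> 3. Set $\bar\theta=W_L/L$.
> 4. While (5) holds for the next round $t$, play $\bar\pi(X_t)$, observe with probability $p_t$, and update (3) and (4).

**Computation time and memory.** The algorithm uses $\mathcal O(KdT^2+d^2T/\lambda^2)$ operations and $\mathcal O(Kd+d^2)$ memory.

## 4. Regret Analysis

Write $\nu=d\log K/\lambda$ and $\rho_\star=\max(1,cK)\,\nu$. Note that $\nu\le G\lesssim\nu$.

**Theorem 4.1.** *In every regime, Algorithm 1 satisfies*
$$R_T\lesssim(cK\nu)^{1/3}T^{2/3}+\sqrt{\nu T}+\rho_\star.\tag{6}$$
*In the corrupted stochastic regime, it also satisfies*
$$R_T\lesssim\frac{cK\nu}{\Delta^2}\log\Big(e+\frac{T\Delta^3}{cK\nu}\Big)+\frac\nu\Delta+\Big(\frac{cK\nu\,C^2}{\Delta^2}\Big)^{1/3}+\sqrt{\frac{\nu C}{\Delta}}+\rho_\star.\tag{7}$$

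To compare with the source, let $\tau=\Delta^{-3}+C/\Delta$ and
$$\kappa=\frac{\max(c,1)K\log K}{\lambda^2},\qquad\kappa'=\bigg(\Big(\frac{cKd^2\log K}{\lambda^2}\Big)^{1/3}+\sqrt{\max(c,1)\nu}\bigg)\tau^{2/3}.$$
The source has the same $\kappa'$, and its $\kappa$ has three further nonnegative terms. We write $\log_+=\max(\log,0)$. This agrees with its logarithms in the range $T\ge\tau$ that its argument treats.

**Corollary 4.2 (the bounds of the source).** *In the adversarial regime,*
$$R_T\lesssim\Big(\frac{cKd^2\log K}{\lambda^2}\Big)^{1/3}T^{2/3}+\sqrt{\max(c,1)\nu T}+\kappa.$$
*In the corrupted stochastic regime, for every $\rho\ge\rho_\star$,*
$$R_T\lesssim\frac{\rho}{\Delta^2}\log_+(T\Delta^3)+\Big(\frac{C^2\rho}{\Delta^2}\log_+\frac{T\Delta}{C}\Big)^{1/3}+\kappa+\kappa'.\tag{8}$$
*Moreover, (8) holds without its second term.*

*Proof.* Since $1\le d\le1/\lambda$, we have $\log2\le\nu\le\rho_\star\le\kappa$, and (6) gives the first claim. If $T\Delta^3\le e$, then $\sqrt T\le T^{2/3}\lesssim\tau^{2/3}$, so (6) gives $R_T\lesssim\kappa+\kappa'$.

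Otherwise, use (7). The map $y\mapsto y\log(e+z/y)$ is increasing for $z\geq0$, so the first term is $\lesssim\rho\Delta^{-2}\log(T\Delta^3)$. The second is at most $\rho/\Delta^2+\kappa$, and the third is at most $\kappa'$. The fourth is at most $\sqrt\nu(1+\tau^{2/3})\lesssim\kappa+\kappa'$. ∎

The source prints (8) with $\rho=\rho_{\rm pr}:=\frac d\lambda\sqrt{\max(c,1)K\log K}$. The corollary covers this value when $c\le(K\log K)^{-1/2}$. For every $c$, it covers both natural corrections: deleting the square root, or replacing $\rho_{\rm pr}$ by $\rho_{\rm pr}^2$. We show at the end of this section that a correction is needed.

The proof of Theorem 4.1 uses three lemmas. The first says that the estimator is exactly unbiased up to a fixed scalar, which the learner does not need to know.

**Lemma 4.3 (estimator).** *There is a number $\alpha\in[1/2,1]$, the same in all rounds, such that*
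$$\mathbb E_t\widehat\theta_t=\alpha\theta_t,\qquad\|\widehat\theta_t\|\le V/p_t,\qquad\mathbb E_t\|\widehat\theta_t\|^2\le V/p_t.$$
*Also, $\|\theta_t\|\le\sqrt V$.*

*Proof.* Let $\alpha=\mathbb P(S_t\succeq\frac\lambda2I)$. In Frobenius norm, $\mathbb E\|S_t-\Sigma\|_F^2\le1/M\le\lambda^2/8$, so Markov's inequality gives $\alpha\ge1/2$.

The matrix $S_t^+$ is a symmetric function of $M$ i.i.d. contexts, one of which is $X_t$. We may therefore replace $X_tX_t^\top$ by the average $S_t$ in the following expectations:
$$\mathbb E_t[S_t^+X_tX_t^\top]=\mathbb E[S_t^+S_t]=\alpha I,\qquad\mathbb E_t|S_t^+X_t|^2=\mathbb E\operatorname{tr}\big((S_t^+)^2S_t\big)\le2d/\lambda.$$
The three claims follow, using $\|\widehat\theta_t\|\le2B_t|S_t^+X_t|/p_t$ and $|S_t^+X_t|\le2/\lambda$. Finally, $\lambda|\theta_{t,a}|^2\le\mathbb E_t\langle X_t,\theta_{t,a}\rangle^2\le1$, so $\|\theta_t\|\le2/\sqrt\lambda\le\sqrt V$. ∎

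**Lemma 4.4 (regret of a phase).** *In every regime, given the history at its start, a phase with budget $b$ has expected regret at most $4b$.*

*Proof.* By (2) and (5), the expected observation cost is at most $2b$.

Let $X_0\sim\mathcal D$ be independent of everything else. Put $a^\star=\pi^\star(X_0)$, $y_{t,a}=\langle X_0,\widehat\theta_{t,a}\rangle$ and
$$r_t(a)=\sum_iq_t(i\mid X_0)\,y_{t,i}-y_{t,a}.$$
By Lemma 4.3, $\mathbb E_tr_t(a^\star)$ is $\alpha$ times the conditional expected excess loss of round $t$. Let $n$ be the length of the phase, truncated at the horizon. Whether $t\le n$ is decided before $X_t$ is drawn. It therefore suffices to prove $\mathbb E\sum_{t\le n}r_t(a^\star)\le b$.

During exploration, $\eta|y_{t,a}|\le\eta V/p=b/(400L)\le1$. The exponential-weights bound (Lemma A.2) gives
$$\max_a\sum_{t\le\min(n,L)}r_t(a)\le H:=\frac{\log K}{\eta}+\eta\sum_{t\le\min(n,L)}\|\widehat\theta_t\|^2,\qquad\mathbb EH\le\frac b2+\frac b{400}.$$
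This covers the whole phase if $n\le L$. If $n>L$, put $\bar a=\bar\pi(X_0)$. Since $r_t(\bar a)=0$ for $t>L$,
$$\sum_{t\le n}r_t(a^\star)\le H+\langle X_0,W_{n,\bar a}-W_{n,a^\star}\rangle.\tag{9}$$

Round $n$ passed the test (5), so $D_{n-1}>0$, and (4) gives
$$\|\widehat\theta_n\|\le V/p_n\le D_{n-1}/2\le\Gamma_{n-1}-\|Z_{n-1}\|.$$
By the triangle inequality, $W_n-(n-1)\bar\theta=Z_{n-1}+\widehat\theta_n$ has norm at most $\Gamma_{n-1}$. The inner product in (9) is zero if $\bar a=a^\star$. Otherwise it is at most
$$2\Gamma_{n-1}-(n-1)g(X_0)=\sum_{s<n}\big(2\gamma_s-g(X_0)\big)\le2\sum_{s\ge1}\mathbf 1\{g(X_0)<2\gamma_s\}.$$
The $s$-th event requires $g(X_0)$ to be the strict minimum of $s^2+1$ values that are i.i.d. given $\bar\theta$. Its probability is at most $1/(s^2+1)$. Hence $\mathbb E\sum_{t\le n}r_t(a^\star)\le b/2+b/400+4\le b$. ∎

For the last lemma, define
$$\Lambda=\log\Big(e+\frac{T\Delta^3}{cKG}\Big),\qquad b_\star=10^5\Big(\frac{cKG\Lambda}{\Delta^2}+\frac G\Delta+f(C/\Delta)\Big).$$

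**Lemma 4.5 (survival of a phase).** *Consider the corrupted stochastic regime with $\Delta\le4$. Given the history at its start, a phase with $b\ge b_\star$ reaches the horizon with probability at least $1/2$.*

*Proof.* We may assume that exploration ends before the horizon. Inverting $f$ gives $b/L=\max\{G/b,\sqrt{cKG/b}\}$, and we have $f(10^5y)\le10^5f(y)$. Thus $b\ge b_\star$ implies
$$\sqrt{GL}\le b\le\frac{\Delta L}{300},\qquad C\le\frac{\Delta L}{10^5},\qquad\log\frac{8T}{L}\le\log\frac{T\Delta}{b}\le\Lambda.\tag{10}$$
Put $\delta_t=\|\theta_t-\theta\|$, so that $\sum_t\delta_t\le2C$.

*Step 1: the frozen estimate is accurate.* Let $N=\sum_{t\le L}(\widehat\theta_t-\alpha\theta_t)$. By Lemma 4.3, its increments are conditionally centered, with second moment at most $4V/p$. Iterating (1) gives $\mathbb E\|N\|^2\le4kLV/p=b^2/100$. So $\|N\|\le b$ with probability at least $0.99$, and we condition on an exploration history where this holds. Then
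$$\|\bar\theta-\alpha\theta\|\le\frac{b+2C}{L}\le\frac\Delta{50},\qquad\|\bar\theta\|\le\frac bL+\sqrt V\le2\sqrt V.$$
It follows that $g\ge\alpha\Delta-\Delta/25\ge2\Delta/5$ on $\mathcal X$. Hence $\gamma_t\ge\Delta/5$ for all $t$, and $D_L=\Gamma_L\ge\Delta L/5$.

*Step 2: the drift of the reciprocal slack.* Fix a round $t>L$ of the phase. Write $D,\Gamma,Z$ for the values at time $t-1$, and put
$$\gamma=\gamma_t,\qquad\xi=\widehat\theta_t-\bar\theta,\qquad v=\frac V{p_t}=\frac{\gamma D}{400k}.$$
We have $v\ge V\ge8$, $0<D\le\Gamma$ and $\|Z\|\le\Gamma$. Lemma 4.3 and Step 1 give
$$\|\xi\|\le2v\le\Gamma,\qquad\mathbb E_t\|\xi\|^2\le9v,\qquad\|\mathbb E_t\xi\|\le\delta_t+\gamma/10.$$
Let $h=(\|Z+\xi\|^2-\|Z\|^2)/\Gamma$. Then $|h|\le3\|\xi\|\le D/2$, and (4) gives $D_t\ge D+\gamma-h>0$. By (1) and Minkowski's inequality, respectively,
$$\mathbb E_th\le2\delta_t+\frac\gamma5+\frac{9\gamma}{400},\qquad\mathbb E_t(\gamma-h)^2\le(1+9\sqrt v)^2\le100v\le\frac{\gamma D}{8}.$$
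Apply $(1+u)^{-1}\le1-u+2u^2$, valid for $u\ge-1/2$, to $u=(\gamma-h)/D$. Since $\frac15+\frac9{400}+\frac14\le\frac12$, we obtain
$$\mathbb E_t\Big[\frac{D_{t-1}}{D_t}\Big]\le1-\frac{\gamma_t/2-2\delta_t}{D_{t-1}}\le\exp\Big(-\frac{\gamma_t/2-2\delta_t}{D_{t-1}}\Big).\tag{11}$$

*Step 3: the test never fails.* By (11), the process
$$Y_n=\frac{D_L}{D_n}\exp\Big(\sum_{t=L+1}^n\frac{\gamma_t/2-2\delta_t}{D_{t-1}}\Big),\qquad n\ge L,$$
stopped at the last round of the phase, is a positive supermartingale with $Y_L=1$. By Ville's inequality, it stays below $4$ with probability at least $3/4$. We claim that on this event every round $n\ge L$ of the phase satisfies
$$\frac{D_L}{D_n}\exp\Big(\frac12\sum_{t=L+1}^n\frac{\gamma_t}{D_{t-1}}\Big)\le8.\tag{12}$$
Note that (12) implies $D_n\ge D_L/8\ge\Delta L/40$. So if (12) holds at all earlier rounds, then
$$\sum_{t=L+1}^n\frac{2\delta_t}{D_{t-1}}\le\frac{160\,C}{\Delta L}\le\log2,$$
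and $Y_n\le4$ gives (12) at round $n$. The claim follows by induction.

We now check (5) for round $n+1$. By (10), $\gamma_{n+1}D_n\ge\Delta^2L/200\ge G$, which is the first condition. Since $L\ge200$, this also gives $p_{n+1}\le G/\Delta^2$.

The sequence $(\gamma_t)$ is nonincreasing, so $D_n/D_L\le\Gamma_n/\Gamma_L\le T/L$. By (12) and (10),
$$\sum_{t=L+1}^np_t\le\frac{25G}{\Delta^2}\sum_{t=L+1}^n\frac{\gamma_t}{D_{t-1}}\le\frac{50G}{\Delta^2}\log\frac{8T}{L}\le\frac{50G\Lambda}{\Delta^2}.$$
Hence $cK\sum_{t=L+1}^{n+1}p_t\le51cKG\Lambda/\Delta^2\le b$, which is the second condition. The phase therefore reaches the horizon with probability at least $0.99\cdot\frac34>\frac12$. ∎

**Proof of Theorem 4.1.** Let $b_j$ be the budget of phase $j$. We have $b_1\le L_1\lesssim\rho_\star$ and $\sqrt2\le b_{j+1}/b_j\le2^{2/3}$. By Lemma 4.4,
$$R_T\le4\sum_jb_j\,\mathbb P(\text{phase }j\text{ starts}).$$
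A phase other than the first can start only if its exploration length is at most $2T$. So $R_T\lesssim b_1+f(T)$, which is (6).

For (7), suppose first that $\Delta\le4$. Let $J$ be the first index with $b_J\ge b_\star$. By Lemma 4.5, phase $J+i$ starts with probability at most $2^{-i}$. Therefore
$$R_T\lesssim\sum_{j<J}b_j+b_J\sum_{i\ge0}2^{2i/3}2^{-i}\lesssim b_\star+b_1,$$
which is (7).

If $\Delta>4$, every round uses corruption at least $(\Delta-2)/2\ge\Delta/4$, because the actual mean losses lie in $[-1,1]$. Then $T\le4C/\Delta$, and (7) follows from (6). ∎

It remains to justify the correction to the source's statement. The following standard change-of-measure bound is proved in Appendix B.

**Proposition 4.6.** *Let $d=1$, $X_t\equiv1$ and $0<\Delta\le1/4$. There are $K$ stochastic instances with gap $\Delta$ such that, for any algorithm, the largest of the $K$ regrets, $\bar R_T$, satisfies*
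$$\bar R_T\ge\frac{c(K-1)}{4\Delta^2}\log\frac{\Delta T}{8\bar R_T}.$$
*Consequently, no algorithm satisfies (8) with $\rho=\rho_{\rm pr}$ and a constant independent of $K$.*

## 5. Discussion

The proof uses the fact that observing is separate from playing. The learner can follow a fixed policy while choosing $p_t$ large enough that no single estimate exhausts the slack. The same choice makes the slack grow in stochastic environments. The total observation cost is then controlled by the logarithm of that growth, so no union bound over time is needed.

By Proposition 4.6, the coefficient of $\log T$ in (7) has the right dependence on $c$, $K$ and $\Delta$, up to a factor $\log K$. We do not claim that the dependence on $d$ and $\lambda$ is optimal, and we have not optimized the numerical constants. As in the source, the logarithmic bound requires a uniform gap. Replacing it by a margin condition is a natural next question.

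## Impact Statement

This work is theoretical, and we foresee no specific societal consequences.

## References

Amir, I., Attias, I., Koren, T., Livni, R., and Mansour, Y. Prediction with corrupted expert advice. *NeurIPS*, 2020.

Anonymous. Best-of-Both Worlds for linear contextual bandits with paid observations. Manuscript submitted to ICML, n.d.

Auer, P. and Chiang, C.-K. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

Baudry, D., Boyer, N., and Rebeschini, P. Linear contextual bandits with paid observations. Revised version of arXiv:2510.07424, 2026.

Bubeck, S. and Slivkins, A. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

Castro, R. M., Hellström, F., and van Erven, T. Adaptive selective sampling for online prediction with experts. *NeurIPS*, 2023.

Cesa-Bianchi, N., Gentile, C., and Zaniboni, L. Worst-case analysis of selective sampling for linear classification. *JMLR*, 2006.

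Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

Forster, J. and Warmuth, M. K. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.

Juditsky, A. and Nemirovski, A. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

Kato, M. and Ito, S. LC-Tsallis-INF: Generalized best-of-both-worlds linear contextual bandits. *AISTATS*, 2025.

Kuroki, Y., Rumi, A., Tsuchiya, T., Vitale, F., and Cesa-Bianchi, N. Best-of-both-worlds algorithms for linear contextual bandits. *AISTATS*, 2024.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Lee, C.-W., Luo, H., Wei, C.-Y., Zhang, M., and Zhang, X. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. *ICML*, 2021.

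Neu, G. and Olkhovskaya, J. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

Tsuchiya, T. and Ito, S. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024.

## A. Technical tools

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $y>0$ with probability at most $1/y$ (Lattimore & Szepesvári, 2020, Theorem 3.9). The next two lemmas are also standard. For the first, see Juditsky & Nemirovski (2008).

**Lemma A.1.** *Inequality (1) holds.*

*Proof.* The function $\phi=\|\cdot\|^2$ is $C^1$, and it is smooth away from $0$ because $k$ is even. Concavity of $s\mapsto s^{2/k}$ and Hölder's inequality bound its second derivative at $Z\ne0$ in direction $U$ by
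$$2(k-1)\|Z\|^{2-k}\sum_a|Z_a|^{k-2}|U_a|^2\le2(k-1)\|U\|^2.$$
Taylor's formula gives $\phi(Z+\xi)\le\phi(Z)+\langle\nabla\phi(Z),\xi\rangle+k\|\xi\|^2$. Take expectations and use $\langle\nabla\phi(Z),U\rangle\le2\|Z\|\,\|U\|$, which follows from the triangle inequality. ∎

**Lemma A.2.** *Suppose that $\eta|y_{t,i}|\le1$ for all $t,i$, and let $q_{t,i}\propto\exp(-\eta\sum_{s<t}y_{s,i})$. Then, for all $n$ and $a$,*
$$\sum_{t\le n}\big(\langle q_t,y_t\rangle-y_{t,a}\big)\le\frac{\log K}\eta+\eta\sum_{t\le n}\max_iy_{t,i}^2.$$

*Proof.* Let $\Phi_t=\log\sum_i\exp(-\eta\sum_{s\le t}y_{s,i})$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\Phi_t-\Phi_{t-1}\le-\eta\langle q_t,y_t\rangle+\eta^2\max_iy_{t,i}^2.$$
Sum over $t$, and use $\Phi_0=\log K$ and $\Phi_n\ge-\eta\sum_{t\le n}y_{t,a}$. ∎

## B. Proof of Proposition 4.6

Take independent losses in $\{-1,1\}$. In instance $1$, arm $1$ has mean $-\Delta$ and all other arms have mean $0$. Instance $a\ge2$ differs only in that arm $a$ has mean $-2\Delta$. Every instance has gap $\Delta$.

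In instance $1$, the expected number of observations is at most $\bar R_T/c$. So some arm $a\ge2$ is observed at most $\bar R_T/(c(K-1))$ times in expectation. Each such observation contributes $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the relative entropy between the laws $P_1$ and $P_a$ of the interaction. By the chain rule,
$$\mathrm{KL}(P_1,P_a)\le\frac{4\Delta^2\bar R_T}{c(K-1)}.$$

Let $E$ be the event that arm $1$ is played at most $T/2$ times. The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) states that $P_1(E)+P_a(E^c)\ge\frac12e^{-\mathrm{KL}(P_1,P_a)}$. Hence
$$2\bar R_T\ge\frac{\Delta T}2\big(P_1(E)+P_a(E^c)\big)\ge\frac{\Delta T}4\exp\Big(-\frac{4\Delta^2\bar R_T}{c(K-1)}\Big),$$
which rearranges to the stated inequality.

Finally, fix $c=1$, $\Delta=1/4$ and any $C\ge0$. If (8) held with $\rho=\rho_{\rm pr}$, we would have $\limsup_{T\to\infty}\bar R_T/\log T\lesssim\sqrt{K\log K}$. In particular $\bar R_T=\mathcal O(\log T)$, so the stated inequality would give $\liminf_{T\to\infty}\bar R_T/\log T\ge4(K-1)$. These two bounds are incompatible for large $K$. ∎
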